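# Quantum Bandits, One Amplitude at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casalé, Di Molfetta, Kadri and Ralaivola (2020) determined the largest probability with which their quantum algorithm for *best arm identification* recommends the optimal action, and the number of rounds needed to reach it. We give a short, self-contained proof of their theorem, for every initial state of the agent and with explicit error terms. The proof evaluates one inner product and solves one scalar recurrence. It uses neither the amplitude amplification theorem nor the geometry behind it.

## 1. Introduction

An agent who must choose among actions with unknown random rewards can only compare them by trying them. Best arm identification (BAI) asks how many trials it needs before it can recommend the action with the highest mean reward (Audibert et al., 2010).

Casalé et al. (2020) formulated this problem for a quantum agent and a quantum environment. Their algorithm, QBAI, is built on amplitude amplification (Grover, 1996; Brassard et al., 2002). Wang et al. (2021) later reached arbitrary confidence with a different and more elaborate algorithm. Yamagami et al. (2025) extended QBAI to quantum walks on graphs, and recovered its guarantee on complete graphs by arguments they describe as similar to the original ones.

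The simplest complete analysis of QBAI that we know combines the original argument with the textbook proof of amplitude amplification (de Wolf, 2019, Section 7.3). It has four steps:

1. Split the initial state into normalised good and bad components.
2. Show that both factors of the iteration preserve the plane of these components and act on it as reflections.
3. Compose the two reflections into a rotation and find its angle.
4. Return from the plane to the measurement basis, where the probability of an action is computed.

Our proof stays in the measurement basis and replaces these steps by one observation: *the oracle sends the initial state to the state at time $-1$*. As a result, each amplitude obeys its own second-order recurrence, whose two initial values are equal or opposite. It is therefore a cosine or a sine.

The recurrence itself is not new. Biham et al. (1999) follow Grover amplitudes through coupled first-order recurrences. Second-order ones appear in Li (2001) and in Jiang et al. (2026), the latter deriving theirs from an invariant plane. McArdle et al. (2022, Appendix A) prove amplitude amplification by an induction on Chebyshev polynomials. Closest to our argument, the preprint arXiv:2612.38137 uses the identities (1) below to obtain the Chebyshev recurrence for a block encoding. Our contribution is to read these identities coordinate by coordinate from time $-1$, which gives the whole output distribution of QBAI directly. The rounding estimate we use is that of Boyer et al. (1998).

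Section 2 fixes the bandit notation. Section 3 computes the amplitudes, Section 4 deduces the theorem, and Section 5 concludes. No outside result is used in the proof.

## 2. Best Arm Identification

### 2.1 Actions and rewards

Let $X$ be a set of $N$ actions and $Y$ a finite set of internal states of the environment. Playing $x$ draws a state $y$ from an unknown law $\nu_x$ and yields the reward $f(x,y)\in\{0,1\}$. The mean reward of $x$ is
$$
a_x=\sum_{y\in Y}\nu_x(y)f(x,y).
$$
We write $x^*$ for an action of largest mean, and $a^*=a_{x^*}$.

### 2.2 The classical benchmark

When $x^*$ is unique, put $H_1=\sum_{x\ne x^*}(a^*-a_x)^{-2}$. For error probability $\delta\in(0,1)$, Casalé et al. compare QBAI with the budget
$$
T=18H_1\ln(2N/\delta)+N,
$$
which they take from the analysis of the UCB-E strategy by Audibert et al. (2010). This number plays no part in the proof of the theorem.

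## 3. Quantum Amplitude Amplification

Let $\{|z\rangle\}$ be a finite orthonormal basis, $f$ a Boolean function of $z$, and $|\Psi\rangle$ a unit vector. Define
$$
O_f|z\rangle=(-1)^{f(z)}|z\rangle,\qquad
G=\bigl(2|\Psi\rangle\langle\Psi|-\mathbb I\bigr)O_f,\qquad
p=\sum_{f(z)=1}|\langle z|\Psi\rangle|^2 .
$$
Put $\theta=\arcsin\sqrt p$, and assume in this section that $0<p<1$.

Since $O_f^2=\mathbb I$ and $\langle\Psi|O_f|\Psi\rangle=1-2p=\cos2\theta$, the definition of the unitary $G$ gives
$$
G\,O_f|\Psi\rangle=|\Psi\rangle,\qquad
G|\Psi\rangle=2\cos(2\theta)\,|\Psi\rangle-O_f|\Psi\rangle. \tag{1}
$$
The first identity says that $O_f|\Psi\rangle=G^{-1}|\Psi\rangle$. Fix $z$, write $u_n=\langle z|G^n|\Psi\rangle$, and apply $\langle z|G^n$ to the second identity. We get
$$
u_{n+1}=2\cos(2\theta)\,u_n-u_{n-1},\qquad\text{with}\quad u_{-1}=(-1)^{f(z)}u_0. \tag{2}
$$

Take $g=\sin$ if $f(z)=1$, and $g=\cos$ if $f(z)=0$. In both cases
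$$
g(t+2\theta)=2\cos(2\theta)\,g(t)-g(t-2\theta),\qquad g(-\theta)=(-1)^{f(z)}g(\theta).
$$
So the sequence $u_0\,g((2n+1)\theta)/g(\theta)$ obeys the same recurrence as $u_n$ and agrees with it at $n=-1$ and $n=0$. The two sequences therefore coincide:
$$
\langle z|G^n|\Psi\rangle=\langle z|\Psi\rangle\times
\begin{cases}
\sin((2n+1)\theta)/\sin\theta&\text{if }f(z)=1,\\[2pt]
\cos((2n+1)\theta)/\cos\theta&\text{if }f(z)=0.
\end{cases} \tag{3}
$$

## 4. Quantum Best Arm Identification

The basis states are now the pairs $z=(x,y)\in X\times Y$. The agent is prepared by an arbitrary unitary $A$, and we write $\alpha_x=\langle x|A|0\rangle$. The environment is a unitary $O_e$ such that $O_e|x0\rangle=|x\rangle|\psi_x\rangle$, where $|\langle y|\psi_x\rangle|^2=\nu_x(y)$. Let $U=O_e(A\otimes\mathbb I)$.

> **Algorithm 1: QBAI** (Casalé et al., 2020)
>
> 1. Prepare $|\Psi\rangle=U|00\rangle$.
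> 2. Apply $n$ times the operator $G=U\bigl(2|00\rangle\langle00|-\mathbb I\bigr)U^{-1}O_f$.
> 3. Measure the action register and recommend the outcome.

This is the operator $G$ of Section 3 (Remark 1 discusses how the reflection is printed in the source). Here $|\langle xy|\Psi\rangle|^2=|\alpha_x|^2\nu_x(y)$, so
$$
p=\sum_x|\alpha_x|^2a_x\le a^*.
$$

Suppose that $0<p<1$, and let $P_n(x)$ be the probability of recommending $x$. The states $y$ that reward $x$ have total $\nu_x$-mass $a_x$. Taking squared moduli in (3) and summing over $y$ thus gives
$$
P_n(x)=|\alpha_x|^2\left(s_n\,\frac{a_x}{p}+(1-s_n)\,\frac{1-a_x}{1-p}\right),
\qquad s_n=\sin^2((2n+1)\theta). \tag{4}
$$
Put $P^*=|\alpha_{x^*}|^2a^*/p$. Since $0\le\frac{1-a^*}{1-p}\le1\le\frac{a^*}{p}$, we obtain
$$
s_nP^*\le P_n(x^*)\le P^*. \tag{5}
$$
The two bounds meet when $s_n=1$, which first happens at $n^*=\frac{\pi}{4\theta}-\frac12$. This identifies the maximum and its location.

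It remains to quantify the approximations. If $|n-n^*|\le\frac12$, then $(2n+1)\theta$ is within $\theta$ of $\pi/2$, so $s_n\ge\cos^2\theta=1-p$. Also, $\sin\theta\le\theta\le\tan\theta$ gives
$$
\frac1{\sqrt p}\ \ge\ \frac1\theta\ \ge\ \frac{\sqrt{1-p}}{\sqrt p}\ \ge\ \frac1{\sqrt p}-\sqrt p .
$$
Finally, if $p=1$, then $a^*=1$, $n^*=0$ and $G|\Psi\rangle=-|\Psi\rangle$, so $P_n(x^*)=P^*$ for all $n$.

We have proved the theorem of Casalé et al., with its approximation made explicit.

**Theorem 1.** *Let $p>0$. For every $n\ge0$, the probability that QBAI recommends the optimal action satisfies*
$$
P_n(x^*)\le P^*=|\langle x^*|A|0\rangle|^2\,\frac{a^*}{p}.
$$
*Equality holds at*
$$
n^*=\frac{\pi}{4\arcsin\sqrt p}-\frac12=\frac\pi4\sqrt{1/p}-\frac12-\varepsilon,
\qquad 0\le\varepsilon\le\frac\pi4\sqrt p .
$$
*If $n^*$ is not an integer, this equality refers to expression (4) at real $n$, and an integer $n$ nearest to $n^*$ achieves $P_n(x^*)\ge(1-p)P^*$.*

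The loss from rounding is real. For two arms with means $0$ and $1$ and a uniform start, $p=\frac12$ and $P_n(x^*)=\frac12=(1-p)P^*$ at every integer $n$.

Equation (4) also contains the source's formula for an arbitrary action,
$$
P_n(x)=|\alpha_x|^2\left(1+(a_x-p)\,\frac{s_n-p}{p(1-p)}\right),
$$
because both expressions are affine in $s_n$ and agree at $s_n=p$ and $s_n=1$.

The comparison with the classical benchmark, which the source splits into two cases, follows from one chain of inequalities. Let $N\ge2$, let $x^*$ be unique, and take $|\alpha_x|^2=1/N$. Every gap $a^*-a_x$ is at most $a^*\le1$, so
$$
\frac1p\le\frac N{a^*}\le\frac{2(N-1)}{(a^*)^2}\le2H_1 .
$$
An integer $n$ nearest to $n^*$ therefore satisfies $n\le\frac{\pi}{4\sqrt p}\le\frac\pi4\sqrt{2H_1}$. Since $T\ge18H_1$ and $H_1\ge N-1$, we get both $n\le\sqrt T$ and $16\sqrt{N-1}\;n\le T$.

This is a comparison with the UCB-E budget, not a classical lower bound, and the confidence of QBAI remains capped at $P^*$. Indeed, when $s_n=1$, the law (4) is that of an action drawn from $|\alpha_x|^2$ and conditioned on being rewarded. QBAI is then an instance of quantum rejection sampling as used by Low et al. (2014).

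**Remark 1 (the reflection).** The pseudocode of Casalé et al. prints the reflection in $G$ as $S_0^{(X)}\otimes S_0^{(Y)}$, where $S_0=2|0\rangle\langle0|-\mathbb I$. Their analysis treats it as the joint reflection $2|00\rangle\langle00|-\mathbb I$, as we do. This reading is necessary, because the theorem fails for the literal tensor product.

To see this, take $X=Y=\{0,1\}$, $f(x,y)=xy$, $A=H$ and $O_e=\mathbb I\otimes H$, where $H$ is the Hadamard gate. Then $p=\frac14$, $n^*=1$ and $P^*=1$. But $HS_0H$ is the bit flip, so the literal iteration only permutes the four equal amplitudes and changes their signs. It recommends each action with probability $\frac12$ at all times.

## 5. Conclusion

The guarantee of QBAI follows from the two identities (1). They give a scalar recurrence for each amplitude, the sign of the oracle selects its sine or cosine solution, and the inequality $p\le a^*$ locates the maximum. No invariant subspace, change of basis, rotation or eigenvector is needed. A natural question is whether starting from time $-1$ also shortens the analysis of the graph-constrained algorithms of Yamagami et al. (2025).
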